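# Minimax Optimal Directional Second-Order Dynamic Regret for Universal Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gokcesu and Kozat proved that one online algorithm has dynamic regret $O(G_T\sqrt{D(D+P)})$ against every comparator sequence. Here $D$ is the diameter of the decision set, $P$ is the path variation of the comparator, and $G_T^2$ is the sum of squared subgradient norms. We show that the factor $\sqrt P$ needs to multiply only the subgradient components along which the comparator moves. Let the movements lie in a subspace $S$ of dimension $k$, and let $G_{T,S}^2$ be the sum of squared norms of the subgradients projected on $S$. We obtain the regret
$$O\left(DG_T\sqrt{k\ln\left(1+\frac{D+P}{kD}\right)}+G_{T,S}\sqrt{DP}\right)$$
against all comparators at once, with no knowledge of $S$, $k$, $P$, the horizon or a Lipschitz constant. The bound is dimension-free. It never exceeds the earlier one by more than a constant factor, and it can be polynomially smaller. A lower bound matches it for all values of its parameters, including the logarithm. The strategy attaining this rate comes from a minimax argument. We also give an explicit polynomial-time algorithm that attains it up to logarithmic factors and retains the earlier guarantee.

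## I. Introduction

### A. Preliminaries

In online convex optimization, a learner repeatedly picks a decision $x_t$ from a convex set and then pays a convex loss $f_t(x_t)$. When the environment changes, its total loss is compared with that of a time-varying sequence $x_t^*$. The difference is the *dynamic regret* [2]. For Lipschitz losses, the optimal order is $\sqrt{T(1+P)}$, where $P$ is the path variation of the comparator [3]. Gokcesu and Kozat [1, Theorem 5] proved the second-order guarantee
$$R_T^d\le C\,G_T\sqrt{D(D+P)},\qquad G_T^2=\sum_{t=1}^T\|g_t\|^2, \tag{1}$$
where $g_t$ is the observed subgradient. It holds for all comparators simultaneously and requires neither $T$ nor a bound on $\|g_t\|$.

The lower bound matching (1) uses subgradients parallel to the line on which the comparator moves. High-dimensional problems can be far from this situation. Consider regression with $f_t(x)=|x^\top\psi_t-y_t|$, where the unit feature vectors $\psi_t\in\mathbb R^N$ satisfy $\sum_t\psi_t\psi_t^\top\preceq O(T/N)I$. Suppose that a good parameter vector drifts along $k$ unknown directions. These directions carry subgradient energy $O(kT/N)$, yet (1) multiplies the drift by the full energy, which can be $T$.

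Later work has refined (1) in several ways. There are guarantees on every interval [4], on unbounded domains [5], in terms of comparator variability [6], and on all segmentations [7]. Recent results also adapt to gradient variation [8] and to higher-order differences of the comparator [9]. These bounds measure subgradients, or their differences, by their norms, so they do not exploit the structure above.

Directional quantities such as $\sum_t(g_t^\top x_t^*)^2$ appear in static [10] and dynamic [11] guarantees. There they carry a log-determinant or effective-dimension factor, which depends on the subgradients in all directions.

The closest ideas come from multitask learning. Maurer and Pontil [12] show, for independent samples, that learning a shared subspace can replace the trace of a covariance by its operator norm. Khodak, Balcan and Talwalkar [13] learn a matrix step size across online tasks whose boundaries are announced. Herbster, Pasteris and Tse [14] allow unannounced switches among a few hypotheses, but the number of switches still multiplies $T$ in their bounds. We know of no earlier result with the rate proved here.

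### B. Contributions

Our main result (Theorem 4 and Corollary 1) replaces (1) by
$$R_T^d\le C\left(DG_T\sqrt{k\ln\left(1+\frac{D+P}{kD}\right)}+G_{T,S}\sqrt{DP}\right). \tag{2}$$
Here $S$ is any subspace of dimension at most $k$ that contains the comparator's movements. It may be chosen in hindsight. Every comparator has such a subspace, and (2) implies (1) because $k\ln(1+y/k)\le y$ and $G_{T,S}\le G_T$. For fixed $k$, the coefficient of $G_T$ falls from order $\sqrt P$ to order $\sqrt{\ln P}$. The theorem also covers ellipsoids in place of subspaces, together with an additional drift in arbitrary directions.

We prove that (2) is minimax optimal within an absolute constant (Theorem 3). In particular, its logarithm is unavoidable.

We give a polynomial-time algorithm that satisfies (1) and also satisfies (2) up to logarithmic factors (Theorem 5). On an explicit loss sequence its regret is $O(\sqrt{T\log T})$. On the same sequence, every mixture of the gradient descent agents used in [1] and [3] has regret $\Omega(T^{3/4}/\sqrt{\log T})$ (Claim 1).

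### C. Organization

Section II sets up the problem. Section III constructs two base learners with fixed learning rates and states the lower bound. Section IV removes the tuning and gives the universal guarantees. Section V works out the separating example, and Section VI concludes. The longer proofs are in the appendix.

## II. Problem Description

Let $\mathcal K\subset\mathbb R^N$ be compact and convex, with diameter $D>0$. At round $t$ the learner plays $x_t\in\mathcal K$ and receives one subgradient $g_t\in\partial f_t(x_t)$. For any comparator $x_1^*,\dots,x_T^*\in\mathcal K$, convexity gives
$$R_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big)\le R_T:=\sum_{t=1}^Tg_t^\top(x_t-x_t^*).$$
All our upper bounds are proved for $R_T$ and arbitrary vectors $g_t$. Several agents can therefore share one subgradient per round.

For a sequence $y$ and a matrix $A\in\mathbb R^{N\times N}$, write
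$$P(y)=\sum_{t=1}^{T-1}\|y_{t+1}-y_t\|,\qquad G_{T,A}^2=\sum_{t=1}^T\|A^\top g_t\|^2.$$
When $A$ is the orthogonal projector on a subspace $S$, we write $G_{T,S}$.

A *representation* of the comparator is a triple $(b,A,z)$ such that
$$x_t^*=b_t+Az_t,\qquad b_t\in\mathcal K,\qquad\|z_t\|\le D,\qquad\|A\|_{\rm op}\le1.$$
It has *size at most $k$* if $k\ge\max\{1,\|A\|_F^2\}$. The sequence $b$ is an unrestricted drift, and $Az$ is a movement inside an ellipsoid. The triple $(x^*,0,0)$ is always a representation.

We use $\|y\|_Q^2=y^\top Qy$, $\langle L,Q\rangle=\operatorname{tr}(LQ)$, $\operatorname{sym}(X)=(X+X^\top)/2$ and $\ell=\log_2(2T)$. For symmetric $X$, the matrix $[X]_+$ is obtained by setting the negative eigenvalues to zero. The letter $C$ and the notation $O(\cdot)$ hide absolute constants only.

We use the following standard fact ([2], [1, Theorem 1]). On a set of diameter $D$, the iterates $c_t$ of projected gradient descent with constant step $\beta$ satisfy, for every feasible sequence $b$,
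$$\sum_{t=1}^Tg_t^\top(c_t-b_t)\le\frac{D^2/2+DP(b)}{\beta}+\frac\beta2G_T^2. \tag{3}$$

## III. Online Learning with Two Learning Rates

In Sections III-A and III-B we rescale so that $D=1$. In (3), a single step size balances all movement against all subgradient energy. We want a rate $\beta$ in general directions and a second, typically larger, rate $\eta$ along the unknown $A$. For $\kappa\ge1$, define the target
$$B_\kappa=\frac{1+P(b)+\|A\|_F^2\ln(e+\eta/\beta)}{\beta}+\beta G_T^2+\frac{1+\kappa P(z)}{\eta}+\eta G_{T,A}^2. \tag{4}$$

### A. Subgradient Descent with a Learned Preconditioner

Algorithm 1 plays $c+\sigma Qm$. The point $c$ tracks $b_t$, the vector $\sigma Qm$ tracks $Az_t$, and the matrix $Q\succeq I$ learns which directions deserve larger steps.

For a horizon $2^n$ with $n\ge1$, consider the dyadic intervals $\mathcal I$ of $\{1,\dots,2^n\}$, including singletons. Give the whole interval the weight $w_{\mathcal I}=1/\sqrt2$, and every other interval the weight $w_{\mathcal I}=1/\sqrt{2n}$. Then $\phi_t=\sum_{\mathcal I\ni t}w_{\mathcal I}e_{\mathcal I}$ is a unit vector. The matrices $M_t$ below have $N$ rows and one column per interval.

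> **Algorithm 1** (parameters $\beta,\eta>0$ and $n$).
>
> Set $\sigma=\sqrt{\beta/\eta}$, $M_1=0$ and $Q_1=I$. Pick $\bar c_1\in\mathcal K$. At round $t$:
>
> 1. *Shrink.* Set $\tilde m=M_t\phi_t$, $r=\max\{1,\|\tilde m\|_{Q_t}\}$, $\bar m=\tilde m/r$ and $\omega=1-1/r$.
> 2. *Play.* With $\bar x=\bar c_t+\sigma Q_t\bar m$, output $x_t=\arg\min_{x\in\mathcal K}\|x-\bar x\|_{(I+Q_t)^{-1}}$.
> 3. *Split the projection.* Set $p=\sigma^{-1}(I+Q_t)^{-1}(\bar x-x_t)$, $c=\bar c_t-\sigma p$ and $m=\bar m-p$. Thus $x_t=c+\sigma Q_tm$.
> 4. *Observe.* Receive $g_t$. Set $h=\sqrt{\beta\eta}\,g_t$ and $\hat h=h/\max\{1,\|h\|\}$.
> 5. *Descend.* Set $\bar c_{t+1}=\operatorname{Proj}_{\mathcal K}(c-\beta g_t)$ and $M_{t+1}=M_t+(m-\hat h-\tilde m)\phi_t^\top$.
> 6. *Update the preconditioner.* Set $Q_{t+1}=\exp([\ln Q_t-L/12]_+)$, where $L=L_1+L_2+L_3$ and
> $$L_1=\tfrac{\omega(1+\omega)}2\bar m\bar m^\top,\qquad L_2=\tfrac12(\bar m\bar m^\top-mm^\top),\qquad L_3=\operatorname{sym}(\hat hm^\top)+\hat h\hat h^\top.$$

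Several ingredients are borrowed. Encoding time by features, so that a moving comparator becomes a fixed matrix, follows [6], [11], [14]. Learning a matrix jointly with the vectors it regularizes goes back to multitask feature learning [15]. Step 6 is a matrix exponentiated gradient update [16], a method also used in [14]. The term $\hat h\hat h^\top$ is a second-order correction in the spirit of [17].

The three losses are designed so that shrinking, projecting and descending each leave a negative term in the analysis. These terms cancel the stability cost of Step 6, for subgradients of any magnitude.

**Theorem 1.** *Let $D=1$ and $T\le2^n$. Algorithm 1 satisfies $R_T\le12B_{n^2}$ for every comparator and each of its representations.*

### B. Removing the Dependence on the Horizon

The factor $n^2$ comes from the dyadic features. Without a computational requirement it can be removed.

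**Theorem 2.** *Let $D=1$ and $\beta,\eta>0$. There is a deterministic strategy with decisions in $\mathcal K$ such that $R_T\le100B_1$ for every $T$, every comparator and each of its representations.*

The proof uses the minimax approach to adaptive bounds [18], which reduces the claim to a martingale inequality. Random hyperplane rounding [19] writes $Az_t$ as an average of sequences that switch between one vector and its negative. Each such sequence poses a one-dimensional problem. A Gaussian change of measure, as in dimension-free PAC-Bayesian analysis [20], then handles all directions together.

### C. Minimax Lower Bound

**Theorem 3.** *Let $k\ge1$ be an integer, $P\ge0$ and $0<G'\le G$. Put $J=1+\lfloor P/D\rfloor$. Let $\mathcal K$ be the origin-centered Euclidean ball of diameter $D$ in dimension $N\ge2J$, and let $T\ge J\lceil2G^2/G'^2\rceil$.*

*For every online algorithm, possibly randomized, there are linear losses, a subspace $S$ with $\dim S\le k$, and a comparator in $\mathcal K\cap S$ such that $G_T\le G$, $G_{T,S}\le G'$, $P(x^*)\le P$ and*
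$$\mathbb ER_T^d\ge\frac1{30}\left(DG\sqrt{k\ln\left(1+\frac{D+P}{kD}\right)}+G'\sqrt{DP}\right).$$

The second term comes from the usual random-sign construction [1], [3]. The first comes from a knockout tournament among directions. Pairs of directions yield small gains until a large loss eliminates one of them. The final winner collects gains from every stage and is orthogonal to every large loss.

A learner that knew $S$ could run the algorithm of [1] on $\mathcal K\cap S$ and pay only $O(G'\sqrt{D(D+P)})$. The first term is therefore the price of not knowing $S$.

## IV. Universal Regret for Unknown Directions and Path Variations

### A. Mixture over Learning Rates

Let $D=1$. Play a fixed point of $\mathcal K$ up to and including the first round with $g_t\ne0$. Then proceed in epochs. An epoch starting at round $s$ has budget $\Gamma=2G_{s-1}$. It closes after the first round $t$ with $G_t>\Gamma$.

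In each epoch, start a fresh agent for every pair of integers $i,j\ge0$, with learning rates and prior weight
$$\beta=\frac{2^i}\Gamma,\qquad\eta=\frac{2^j}\Gamma,\qquad\pi_{ij}=\frac1{(i+1)(i+2)(j+1)(j+2)}.$$
Play the average of their decisions $x_t^{ij}$, with weights proportional to $\pi_{ij}\exp(-\Gamma^{-1}\sum_{\tau=s}^{t-1}g_\tau^\top x_\tau^{ij})$.

**Lemma 1.** *Suppose that every agent guarantees $100B_\kappa$ on runs of length at most $T_0\le\infty$. Then, for $T\le T_0$ and every representation of size at most $k$, the mixture satisfies*
$$R_T\le C\left(G_T\sqrt{P(b)+k\ln\left(1+\frac{1+\kappa P(z)}k\right)}+G_{T,A}\sqrt{\kappa P(z)}\right).$$
*If $T_0=2^n$ and $\kappa=n^2$, the agents with $i,j\le4n$ suffice.*

### B. The Minimax Optimal Universal Guarantee

**Theorem 4.** *There is a deterministic online strategy, depending only on $\mathcal K$, with the following property. For every $T$, every sequence of convex losses, every comparator and each of its representations of size at most $k$,*
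$$R_T^d\le R_T\le C\left(G_T\sqrt{DP(b)+kD^2\ln\left(1+\frac{D+P(z)}{kD}\right)}+G_{T,A}\sqrt{DP(z)}\right).$$

*Proof.* Apply Lemma 1 with $\kappa=1$ and $T_0=\infty$ to the agents of Theorem 2 on $\mathcal K/D$. Then multiply the decisions by $D$. ∎

**Corollary 1.** *Let $k\ge1$. The strategy satisfies (2) whenever $P(x^*)\le P$ and all differences $x_t^*-x_1^*$ lie in a subspace $S$ with $\dim S\le k$. By Theorem 3, this is optimal within an absolute constant among guarantees expressed in terms of $D,k,P,G_T$ and $G_{T,S}$.*

*Proof.* Take $b_t=x_1^*$ and $z_t=x_t^*-x_1^*$, and let $A$ be the projector on $S$. ∎

For example, a comparator that keeps returning to $k+1$ unknown operating points satisfies the hypothesis, however often it switches.

### C. A Polynomial-Time Version

We first note that any other guarantee on $R_T$ can be kept alongside ours. This includes refinements in terms of the comparator's diameter, such as the one stated in [1, Section IV-C].

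**Lemma 2.** *Two algorithms run on the same vectors $g_t$ can be combined so that $R_T$ exceeds the smaller of their two values by at most $\sqrt2DG_T$.*

*Proof.* Given their decisions $x_t'$ and $x_t''$, play $\lambda_tx_t'+(1-\lambda_t)x_t''$. Learn $\lambda_t\in[0,1]$ by adaptive gradient descent on the scalars $a_t=g_t^\top(x_t'-x_t'')$. Its regret against each endpoint is at most $(2\sum_ta_t^2)^{1/2}$ [1, Corollary 2, with diameter one and zero path variation]. Finally, $|a_t|\le D\|g_t\|$. ∎

**Theorem 5.** *There is an explicit deterministic algorithm, depending only on $\mathcal K$, such that for every $T$, every comparator and each of its representations of size at most $k$,*
$$R_T^d\le C\min\left\{G_T\sqrt{D(D+P(x^*))},\ \ G_T\sqrt{DP(b)+kD^2\ell}+\ell\,G_{T,A}\sqrt{DP(z)}\right\}.$$
*Each round uses one subgradient and updates $O(\ell^2)$ agents. An agent update needs at most two projections on $\mathcal K$ in quadratic norms, one $N\times N$ eigendecomposition, and $O(N^3+N\ell)$ further real operations.*

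*Proof.* Rescale to $D=1$. For $n=1,2,4,8,\dots$ in turn, run the finite mixture of Lemma 1 for $2^n$ rounds, with Algorithm 1 as the agent.

Within a run, $1+n^2P(z)\le2^{3n}$, so the logarithm in Lemma 1 is at most $3n$. The values of $n$ used by time $T$ sum to at most $4\ell$. Summing the bounds of the runs with the Cauchy–Schwarz inequality gives the second expression. Lemma 2, applied with the algorithm of [1], adds the first expression through (1).

For the cost, only the $n+1$ columns of $M_t$ whose intervals contain $t$ are read or changed at round $t$. ∎

## V. A Separating Example

The improvement concerns the actual regret of the algorithms, as the following analytic example shows.

Let $T=\tau^2$ for an integer $\tau\ge2$. Let $\mathcal K$ be the unit ball of $\mathbb R^{T+1}$, with orthonormal basis $e_0,\dots,e_T$. The losses are linear, with
$$g_t=e_t+\epsilon\theta_te_0,\qquad\theta_t=(-1)^{\lceil t/\tau\rceil},\qquad\epsilon=\frac1{5\sqrt{\ell\tau}},\qquad x_t^*=-\theta_te_0.$$

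An *isotropic run* is projected gradient descent started at the origin, at any round, with a step size schedule of at most $\ell$ phases. Within a phase, the $u$-th step size is either constant or proportional to $u^{-1/2}$. Since all $\|g_t\|$ are equal, the agents of [1] and [3] are isotropic runs when initialized at the origin.

**Claim 1.** *On this sequence, the methods of Theorems 4 and 5 have regret $O(\sqrt{T\ell})$. Every method whose decisions are convex combinations of the current iterates of isotropic runs has regret at least $T^{3/4}/(10\sqrt\ell)$, whatever its mixing weights.*

## VI. Conclusion

We determined the minimax dynamic regret in terms of the path variation, the dimension of the comparator's movement, the total subgradient energy and the energy along that movement. One strategy attains this rate against all comparators without prior information, and its guarantee contains (1).

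The exactly optimal strategy is not shown to be efficient, and our polynomial-time algorithm loses logarithmic factors in the directional bound. Whether the exact rate can be attained in polynomial time remains open.

## Appendix

### Facts Used in Theorems 1 and 2

For positive definite matrices, let $\Delta(W,Q)=\operatorname{tr}(W\ln W-W\ln Q-W+Q)$. It is nonnegative by Klein's inequality. The next lemma is the standard matrix exponentiated gradient estimate, with a floor at $I$.

**Lemma 3.** *Let $W,Q\succeq I$, and let $L$ be symmetric with $\|L\|_{\rm op}\le12$. Then $Q^+=\exp([\ln Q-L/12]_+)$ satisfies $Q^+\succeq I$ and*
$$\langle L,Q-W\rangle\le12\big(\Delta(W,Q)-\Delta(W,Q^+)\big)+\tfrac1{12}\operatorname{tr}(QL^2).$$

*Proof.* Put $X=\ln Q-L/12$. The Golden–Thompson inequality gives $\operatorname{tr}e^X\le\operatorname{tr}(Qe^{-L/12})$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
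$$\Delta(W,Q)-\Delta(W,e^X)=-\tfrac1{12}\langle L,W\rangle+\operatorname{tr}Q-\operatorname{tr}e^X\ge\tfrac1{12}\langle L,Q-W\rangle-\tfrac1{144}\operatorname{tr}(QL^2).$$
Because $W\succeq I$, we also have $\Delta(W,e^X)-\Delta(W,Q^+)\ge\sum_\lambda(e^\lambda-1-\lambda)\ge0$, where $\lambda$ runs over the negative eigenvalues of $X$. Add the two inequalities. ∎

Let $D=1$. Given $\beta,\eta$ and a representation, define
$$\sigma=\sqrt{\beta/\eta},\qquad\tilde A=A/\sigma,\qquad W=I+\tilde A\tilde A^\top,\qquad v_t=\tilde Az_t,$$
$$h_t=\sqrt{\beta\eta}\,g_t,\qquad\chi_t=\max\{0,\|h_t\|-1\},\qquad\hat h_t=h_t/(1+\chi_t).$$
Then
$$|y^\top v_t|\le\|y\|_W\ \text{ for all }y,\qquad\chi_t^2+\|\hat h_t\|_W^2\le\|h_t\|_W^2. \tag{5}$$
The first inequality uses $\|z_t\|\le1$. The second uses $\|\hat h_t\|_W\ge1$ whenever $\chi_t>0$. Moreover,
$$Y:=\sum_t\|h_t\|_W^2=\eta\big(\beta G_T^2+\eta G_{T,A}^2\big),\qquad\Delta(W,I)\le\frac\eta\beta\|A\|_F^2\ln\Big(1+\frac\eta\beta\Big). \tag{6}$$
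For the last bound, each eigenvalue $\lambda\le\eta/\beta$ of $\tilde A\tilde A^\top$ contributes $(1+\lambda)\ln(1+\lambda)-\lambda\le\lambda\ln(1+\lambda)$.

### Proof of Theorem 1

**The potential.** Extend $z$ constantly to time $2^n$. For the whole interval, put $\delta_{\mathcal I}=z_1$. For any other dyadic interval $\mathcal I$ with parent $\mathcal I'$, put $\delta_{\mathcal I}=z_{\min\mathcal I}-z_{\min\mathcal I'}$. The matrix $Z$ with columns $\delta_{\mathcal I}/w_{\mathcal I}$ satisfies $Z\phi_t=z_t$ by telescoping.

On each of the $n$ levels below the root, $\|\delta_{\mathcal I}\|\le2$ and $\sum_{\mathcal I}\|\delta_{\mathcal I}\|\le P(z)$. Hence $\|Z\|_F^2\le2+4n^2P(z)$. Define
$$\Phi_t=\tfrac12\big\|W^{1/2}(M_t-W^{-1}\tilde AZ)\big\|_F^2.$$
Since $\|W^{-1/2}\tilde A\|_{\rm op}\le1$, we have $\Phi_1\le1+2n^2P(z)$.

Fix a round and drop the subscript $t$ from $Q,v,h,\hat h,\chi$. Let $F(y)=\frac12\|y\|_W^2-y^\top v$. Step 5 changes $M_t$ only along the unit vector $\phi_t$, so
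$$\Phi_t-\Phi_{t+1}=F(\tilde m)-F(m-\hat h).$$
We follow the three moves $\tilde m\to\bar m\to m\to m-\hat h$.

**Shrinking.** We claim that
$$F(\tilde m)-F(\bar m)\ge\langle L_1,W-Q\rangle+\tfrac12\omega^2. \tag{7}$$
Both sides vanish if $r=1$. Otherwise $\|\bar m\|_Q=1$. Put $s=\|\bar m\|_W^2$. By (5), $\bar m^\top v\le\sqrt s\le rs/2+1/(2r)$. Using $r\ge1+\omega$,
$$F(\tilde m)-F(\bar m)=\tfrac{r^2-1}2s-(r-1)\bar m^\top v\ge\tfrac\omega2(rs-1)\ge\tfrac{\omega(1+\omega)}2(s-1)+\tfrac12\omega^2.$$
This is (7), since $s-1=\langle\bar m\bar m^\top,W-Q\rangle$.

**Projecting.** Optimality in Step 2 gives
$$p^\top(x_t-u)\ge0\quad\text{for all }u\in\mathcal K. \tag{8}$$
Taking $u=\bar c_t$ yields $p^\top Qm\ge\|p\|^2\ge0$. Since $\bar m=m+p$, it follows that $\|m\|_Q\le\|\bar m\|_Q\le1$. Direct expansion gives
$$F(\bar m)-F(m)=p^\top(Qm-v)+\langle L_2,W-Q\rangle+\tfrac12\|p\|_Q^2. \tag{9}$$

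**Descending.** Another expansion gives
$$F(m)-F(m-\hat h)=\hat h^\top(Qm-v)+\langle L_3,W-Q\rangle+\|\hat h\|_Q^2-\tfrac32\|\hat h\|_W^2.$$
By (5) and $\|m\|_Q\le1$,
$$(h-\hat h)^\top(Qm-v)\le\chi\big(\|\hat h\|_Q+\|\hat h\|_W\big)\le\chi^2+\tfrac12\|\hat h\|_Q^2+\tfrac12\|\hat h\|_W^2.$$
Combining these with the second part of (5),
$$F(m)-F(m-\hat h)\ge h^\top(Qm-v)+\langle L_3,W-Q\rangle+\tfrac12\|\hat h\|_Q^2-2\|h\|_W^2. \tag{10}$$

**The preconditioner.** The vectors $\bar m,m,\hat h$ have Euclidean norm at most one, so $\|L\|_{\rm op}\le4$. Since $Q\succeq I$, all $y,y'$ satisfy $\|Q^{1/2}\operatorname{sym}(yy'^\top)\|_F\le\|y\|_Q\|y'\|_Q$. Also, $L_2=\frac12\operatorname{sym}(p(\bar m+m)^\top)$ and $\|Q^{1/2}\hat h\hat h^\top\|_F\le\|\hat h\|_Q$. Therefore
$$\operatorname{tr}(QL^2)=\|Q^{1/2}L\|_F^2\le\big(\omega+\|p\|_Q+2\|\hat h\|_Q\big)^2\le6\big(\omega^2+\|p\|_Q^2+\|\hat h\|_Q^2\big).$$
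Add (7), (9) and (10), and apply Lemma 3. The terms $\omega^2$, $\|p\|_Q^2$ and $\|\hat h\|_Q^2$ cancel, leaving
$$(h+p)^\top(Qm-v)\le\Phi_t-\Phi_{t+1}+12\big(\Delta(W,Q_t)-\Delta(W,Q_{t+1})\big)+2\|h\|_W^2. \tag{11}$$

**The center.** We have $\bar c_t=c+\sigma p$ and $\bar c_{t+1}=\operatorname{Proj}_{\mathcal K}(c-\sigma h)$. Expanding squares and using nonexpansiveness of the projection,
$$\frac1\sigma(h+p)^\top(c-b_t)\le\frac{\|\bar c_t-b_t\|^2-\|\bar c_{t+1}-b_t\|^2}{2\sigma^2}+\tfrac12\|h\|^2. \tag{12}$$

**Summation.** Since $x_t-x_t^*=(c-b_t)+\sigma(Qm-v)$, the left sides of (11) and (12) sum to $\sigma^{-1}(h+p)^\top(x_t-x_t^*)$. By (8), this is at least $\eta g_t^\top(x_t-x_t^*)$.

The numerators in (12) sum over $t$ to at most $1+2P(b)$, because all $\bar c_t$ and $b_t$ lie in $\mathcal K$. Hence
$$\eta R_T\le\frac{1+2P(b)}{2\sigma^2}+1+2n^2P(z)+12\Delta(W,I)+\tfrac52Y.$$
Divide by $\eta$ and apply (6) to obtain $R_T\le12B_{n^2}$. ∎

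### Proof of Theorem 2

Let $(g_1,\dots,g_T)$ be any random sequence with finite support. Write $\mathbb E_t$ for expectation given $g_1,\dots,g_{t-1}$, with the representation held fixed.

We write $X\lhd X'$ if there is a random variable $\Xi$, depending only on the gradients, such that $\mathbb E\Xi\le0$ and $X\le X'+\Xi$ for every outcome and every representation. Such relations can be added, chained and multiplied by positive constants. Steps 1–4 prove
$$\sum_t(\mathbb E_tg_t-g_t)^\top x_t^*\lhd100B_1. \tag{13}$$
Step 5 turns (13) into a strategy.

**Step 1: the unrestricted drift.** Apply (3) to the vectors $g_t-\mathbb E_tg_t$. The iterate $c_t$ depends only on earlier rounds, so $(g_t-\mathbb E_tg_t)^\top c_t$ has mean zero. Centering does not increase second moments. Thus
$$\sum_t(\mathbb E_tg_t-g_t)^\top b_t\lhd\frac{1+P(b)}\beta+\frac\beta2G_T^2. \tag{14}$$

**Step 2: conditional energy.** Let $\Sigma_t=\mathbb E_t\hat h_t\hat h_t^\top$ and $Y'=\sum_t\langle\Sigma_t,W\rangle$. Run the update of Lemma 3 from $Q_1=I$ with the losses $\Lambda_t=2\hat h_t\hat h_t^\top-\Sigma_t$. They satisfy
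$$\|\Lambda_t\|_{\rm op}\le2,\qquad\mathbb E_t\Lambda_t=\Sigma_t,\qquad\mathbb E_t\Lambda_t^2\preceq4\Sigma_t-3\Sigma_t^2\preceq4\Sigma_t.$$
Summing Lemma 3 gives
$$Y'-2\sum_t\|\hat h_t\|_W^2\le12\Delta(W,I)+\sum_t\Big(\tfrac1{12}\operatorname{tr}(Q_t\Lambda_t^2)-\langle\Lambda_t,Q_t\rangle\Big).$$
The last sum does not involve the representation. Its mean is nonpositive because $Q_t$ depends only on earlier rounds. Hence
$$Y'\lhd2Y+12\Delta(W,I). \tag{15}$$

**Step 3: clipping.** Put $\xi_t=\mathbb E_t\hat h_t-\hat h_t$. By (5),
$$|(h_t-\hat h_t)^\top v_t|\le\tfrac12\big(\chi_t^2+\|\hat h_t\|_W^2\big).$$
Apply this inequality both directly and under $\mathbb E_t$. Since $\chi_t$ does not involve the representation, $\sum_t\mathbb E_t\chi_t^2\lhd\sum_t\chi_t^2$. Using (5) once more,
$$\sum_t(\mathbb E_th_t-h_t)^\top v_t\lhd\sum_t\xi_t^\top v_t+Y+\tfrac12Y'. \tag{16}$$

**Step 4: reduction to one dimension.** For $a\in\mathbb R^N$, let $u_t(a)\in[-1,1]$ be projected gradient ascent on the gains $a^\top\xi_t$, started at zero with unit step. Define
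$$\varphi(a)=\sum_t\Big(u_t(a)\,a^\top\xi_t-\tfrac12(a^\top\xi_t)^2-\tfrac12\mathbb E_t(a^\top\xi_t)^2\Big).$$
By (3) with diameter two, every $\zeta\in\{-1,1\}^T$ satisfies
$$\sum_t\zeta_ta^\top\xi_t\le\varphi(a)+2+2P(\zeta)+\sum_t(a^\top\xi_t)^2+\tfrac12\sum_t\mathbb E_t(a^\top\xi_t)^2. \tag{17}$$

For all real $y$, $e^{y-y^2/2}\le1+y+y^2/2$ (see [21]). For $y\ge0$ this follows from $y-y^2/2\le\ln(1+y)$. For $y\le0$ it follows from $e^y\le1+y+y^2/2$. Apply it with $y=u_t(a)a^\top\xi_t$. Since $\mathbb E_t\xi_t=0$ and $|u_t(a)|\le1$, successive conditioning gives $\mathbb Ee^{\varphi(a)}\le1$.

Let $\mu_0=\mathcal N(0,I)$ and $\Xi=\ln\int e^\varphi d\mu_0$. Fubini's theorem and Jensen's inequality give $\mathbb E\Xi\le0$. The function $\varphi$ is continuous and grows at most quadratically. For $\mu=\mathcal N(0,W)$, the change of measure inequality therefore gives
$$\int\varphi\,d\mu\le\Xi+\operatorname{KL}(\mu\|\mu_0)=\Xi+\tfrac12\big(\operatorname{tr}(W-I)-\ln\det W\big)\le\Xi+\tfrac12\|\tilde A\|_F^2. \tag{18}$$

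Now fix an outcome and a representation. Define the unit vectors
$$\hat z_t=\Big(z_t/2,\ \sqrt{1-\|z_t\|^2/4}\Big)\in\mathbb R^{N+1}.$$
On the unit ball, the derivative of this map has norm at most $\sqrt{1/4+1/12}<1$. Hence $P(\hat z)\le P(z)$.

Draw independent standard Gaussians $\gamma,\gamma'\in\mathbb R^N$ and $\gamma_0\in\mathbb R$, and set
$$a=\tilde A\gamma+\gamma',\qquad\zeta_t=\operatorname{sign}\big(\hat z_t^\top(\gamma,\gamma_0)\big).$$
The vector $a$ has law $\mu$. The mean of $\zeta_t(\gamma,\gamma_0)$ is $\sqrt{2/\pi}\,\hat z_t$, so the mean of $\zeta_ta$ is $v_t/\sqrt{2\pi}$.

If $\vartheta$ is the angle between $\hat z_t$ and $\hat z_{t+1}$, the two signs differ with probability $\vartheta/\pi$. Since $2\vartheta/\pi\le2\sin(\vartheta/2)=\|\hat z_{t+1}-\hat z_t\|$, the mean of $P(\zeta)$ is at most $P(z)$.

Average (17) over these Gaussians. Use (18), together with $\sum_t\|\xi_t\|_W^2\le2Y+2Y'$ and $\sum_t\mathbb E_t\|\xi_t\|_W^2\le Y'$. This gives
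$$\frac1{\sqrt{2\pi}}\sum_t\xi_t^\top v_t\lhd\tfrac12\|\tilde A\|_F^2+2+2P(z)+2Y+\tfrac52Y'.$$
Since $\sqrt{2\pi}<3$, relations (16) and (15) yield
$$\begin{aligned}\sum_t(\mathbb E_th_t-h_t)^\top v_t&\lhd\tfrac32\|\tilde A\|_F^2+6(1+P(z))+7Y+8Y'\\&\lhd\tfrac32\|\tilde A\|_F^2+6(1+P(z))+23Y+96\Delta(W,I).\end{aligned}$$
The left side equals $\eta\sum_t(\mathbb E_tg_t-g_t)^\top Az_t$. Divide by $\eta$, apply (6) and add (14). This proves (13).

**Step 5: the strategy.** For a nonempty finite history $\mathbf g=(g_1,\dots,g_T)$, let
$$\Psi(\mathbf g)=\sup\Big\{-\sum_tg_t^\top x_t^*-100B_1\Big\},$$
where the supremum is over comparators in $\mathcal K$ and their representations. This number is finite. Appending zero gradients does not decrease it, since a representation can be extended constantly.

For a history of length $T\ge0$, define
$$U(\mathbf g)=\sup\ \mathbb E\Big[\sum_{t=T+1}^{T'}\min_{x\in\mathcal K}(\mathbb E_tg_t)^\top x+\Psi(g_1,\dots,g_{T'})\Big].$$
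This supremum is over $T'\ge\max\{T,1\}$ and finitely supported random continuations of $\mathbf g$. We have $U\ge\Psi$ on nonempty histories. Because $\min_x(\mathbb E_tg_t)^\top x\le(\mathbb E_tg_t)^\top x_t^*$, relation (13) gives $U(\emptyset)\le0$.

Let $g$ be a finitely supported random vector. Follow each of its values by an arbitrary continuation, padding with zeros to a common length. Taking suprema over the continuations shows that
$$\min_{x\in\mathcal K}\mathbb E\big[g^\top x+U(\mathbf g,g)\big]\le U(\mathbf g). \tag{19}$$
With deterministic $g$, this shows inductively that $U$ is finite on all histories.

Consider the closed convex sets
$$\{x\in\mathcal K:\ g^\top x+U(\mathbf g,g)\le U(\mathbf g)\},\qquad g\in\mathbb R^N.$$
By (19) and the minimax theorem for a biaffine function on the product of $\mathcal K$ and a simplex, any finitely many of them intersect. By compactness, all of them intersect.

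After history $\mathbf g$, play the point of smallest norm in this intersection. Telescoping gives $\sum_tg_t^\top x_t+\Psi(\mathbf g)\le U(\emptyset)\le0$ for every nonempty history. By the definition of $\Psi$, this is the theorem. ∎

### Proof of Theorem 3

Rescale so that $\mathcal K$ is the unit ball and $D=2$. A comparator with at most $J$ constant pieces has path variation at most $2(J-1)\le P$.

We construct two random loss sequences that do not depend on the learner. In both, each $g_t$ has conditional mean zero, so every learner has expected loss zero. Unused rounds have zero gradients, and the comparator stays fixed during them.

**Random signs.** For $J$ rounds, take $g_t=\theta_tG'J^{-1/2}e_1$ with independent uniform signs $\theta_t$. Let $x_t^*=-\theta_te_1$ and $S=\operatorname{span}(e_1)$. All constraints hold, and the expected regret is
$$G'\sqrt J\ge\tfrac12G'\sqrt{DP}. \tag{20}$$

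**One tournament.** Put $q=\lceil2G^2/G'^2\rceil\ge2$ and start with $2^n$ orthonormal vectors. At stage $s=1,\dots,n$, divide the current vectors into $2^{n-s}$ pairs, and set $\rho_s=2^{-(n-s)/2}$.

Each pair $y,y'$ in turn plays a match of $q$ rounds between the candidates $y_\pm=(y\pm y')/\sqrt2$. While the match is undecided, draw
$$g_t=\begin{cases}-\dfrac{\rho_s}{2q}(y_++y_-)&\text{with probability }1-1/q\quad\text{(a quiet round)},\\[4pt]\rho_s(1-1/q)\,y_+&\text{with probability }1/(2q)\quad\text{(eliminating }y_+),\\[2pt]\rho_s(1-1/q)\,y_-&\text{with probability }1/(2q)\quad\text{(eliminating }y_-).\end{cases}$$
This vector has mean zero. After an elimination, the remaining gradients of the match are zero. If all $q$ rounds are quiet, declare $y_-$ eliminated. The other candidate advances to the next stage.

The candidates of a stage are orthonormal. The final winner $a$ is a combination of the stage-$s$ winners with coefficients $\pm\rho_s$. It is therefore orthogonal to every eliminated candidate. During each match, let the comparator be whichever of $\pm a$ has inner product $+\rho_s$ with the winner of that match.

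The comparator has loss $-\rho_s^2/(2q)$ in a quiet round and zero in all other rounds. The expected number of quiet rounds in a match is
$$\sum_{i=1}^q(1-1/q)^i=(q-1)\big(1-(1-1/q)^q\big)\ge\frac q2(1-e^{-1})\ge\frac{2q}7.$$
A stage has $\rho_s^{-2}$ matches, so the expected regret of the tournament is at least $n/7$.

For every outcome, the squared gradient norms in a match sum to at most $\rho_s^2\big(1/(2q)+(1-1/q)^2\big)\le\rho_s^2$. Their squared components along $a$ sum to at most $\rho_s^4/(4q)\le\rho_s^2/(4q)$. The total energy is thus at most $n$, and the energy along $a$ is at most $n/(4q)$.

**Several tournaments.** Let $k'=\min\{k,J\}$ and $n=\lfloor\log_2(1+J/k')\rfloor\ge1$. Run $k'$ tournaments consecutively in orthogonal coordinate blocks. They use $k'(2^n-1)\le J$ matches and $k'2^n\le2J$ coordinates.

Let $S$ be the span of the $k'$ final winners, and multiply all gradients by $G/\sqrt{k'n}$. Then $G_T\le G$ and $G_{T,S}^2\le G^2/(4q)\le G'^2$. The expected regret is at least $G\sqrt{k'n}/7$.

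In both cases $k'=k$ and $k'=J$, we have $k'n\ge\frac12k\ln(1+J/k)$. Since $(D+P)/D\le2J$, the expected regret is at least
$$\frac1{28}DG\sqrt{k\ln\Big(1+\frac{D+P}{kD}\Big)}. \tag{21}$$

The larger of (20) and (21) is at least the claimed bound. The constraints hold for every outcome, so some fixed outcome of the corresponding construction proves the theorem. ∎

### Proof of Lemma 1

Consider one epoch up to time $T$, without its closing round. Until the last paragraph, all quantities refer to these rounds only. Write $G$ and $G_A$ for the corresponding values of $G_T$ and $G_{T,A}$, so that $G_A\le G\le\Gamma$. Put
$$H=1+\kappa P(z),\qquad X=P(b)+k\ln(1+H/k).$$
Since $k\ge1$, we have $X\ge\ln(1+H)\ge\ln2$.

**Case $H\ge k$.** Let $X_0=1+P(b)+k\ln(e+H/k)$. As $\ln(e+y)\le2\ln(1+y)$ for $y\ge1$, we have $k\le X_0\le4X$. Choose the smallest grid values with
$$\beta\ge\frac{\sqrt{X_0}}\Gamma,\qquad\eta\ge\frac H{\Gamma\sqrt k+G_A\sqrt H}.$$
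Both targets are at least $1/(2\Gamma)$, so rounding increases them by at most a factor of two. It follows that $\eta/\beta\le2H/k$, and the first numerator in (4) is at most $2X_0$. Substitution gives
$$B_\kappa\le5\Gamma\sqrt{X_0}+3G_A\sqrt H.$$

**Case $H<k$.** Use the representation $(x^*,0,0)$ instead. Since $\|A\|_{\rm op}\le1$ and $\kappa\ge1$, we have $1+P(x^*)\le X_0:=P(b)+H$. Also $X_0\le X/\ln2\le4X$, because $\ln(1+y)\ge y\ln2$ on $[0,1]$. Take the smallest grid value $\beta\ge\sqrt{X_0}/\Gamma$, and take $j=0$. Then $B_\kappa\le4\Gamma\sqrt{X_0}$.

**Cost of mixing.** At each round, the agents' losses lie in an interval of length $\|g_t\|$. The standard exponential weights bound from Hoeffding's lemma [22] shows that the mixture loses at most
$$\Gamma\ln(1/\pi_{ij})+G^2/(8\Gamma)$$
more than agent $(i,j)$. In both cases, the chosen indices satisfy $2^i\le4\sqrt X$ and $2^j\le2H\le2e^X$. Hence $\ln(1/\pi_{ij})=O(\ln(2+X))=O(\sqrt X)$.

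Since $G_A\sqrt H\le\Gamma+G_A\sqrt{\kappa P(z)}$, the regret on these rounds is
$$O\big(\Gamma\sqrt X+G_A\sqrt{\kappa P(z)}\big). \tag{22}$$

If $T\le2^n$ and $\kappa=n^2$, then $H\le2^{3n}$ and $X_0\le2^n+2H\le2^{3n+2}$. The chosen indices are then at most $4n$. Deleting the other agents and renormalizing only increases $\pi_{ij}$.

**Summing over epochs.** The budgets at least double and never exceed $2G_T$, so they sum to at most $4G_T$. In (22), bound $X$ by its value on the whole horizon, and sum the second terms by the Cauchy–Schwarz inequality. The remaining rounds with nonzero regret are the closing rounds and the first round with a nonzero gradient. Each costs at most $\|g_t\|\le G_t$. These values of $G_t$ at least double, so their total is at most $2G_T$, which the stated bound absorbs. ∎

### Proof of Claim 1

Take $S=\operatorname{span}(e_0)$ and $k=1$. Then $G_T\le\sqrt{2T}$, $P(x^*)\le2\tau$ and $G_{T,S}=\frac15\sqrt{\tau/\ell}$. With the representation from Corollary 1, Theorems 4 and 5 both give $O(\sqrt{T\ell})$.

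For the lower bound, fix a round $t$ and an isotropic run with step sizes $\alpha_r$. Projection on the ball multiplies a vector by a factor in $(0,1]$. The iterate therefore has the form
$$x=-\sum_{r<t}w_rg_r,\qquad w_r=\alpha_r\lambda_r,$$
where the sum starts at the first round of the run. Here $\lambda_r$ is the product of the projection factors from rounds $r$ to $t-1$, so it is nondecreasing in $r$. The coordinates along $e_r$ show that $\sum_rw_r^2\le1$.

Consider the part of one phase that precedes $t$, and renumber its rounds as $1,\dots,u$. Let $\|w\|$ be the Euclidean norm of its weights. The first $\tau$ rounds contribute at most $\sqrt\tau\|w\|$ to $|\sum_rw_r\theta_r|$.

For $\tau<r\le u+1$, put $\nu_r=\min\{\tau,u-r+1\}$. The signs sum to at most $\tau$ in absolute value on every interval, and $\alpha_r$ is nonincreasing. Abel's inequality then gives $|\sum_{i=r}^u\alpha_i\theta_i|\le\alpha_r\nu_r$.

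Write $(\lambda_r)_{r>\tau}$ as a nonnegative combination of indicators of tails $\{r,\dots,u\}$. Applying the last bound to each tail and summing by parts,
$$\Big|\sum_{r=\tau+1}^uw_r\theta_r\Big|\le\sum_{r=\tau+1}^u\lambda_r(\alpha_r\nu_r-\alpha_{r+1}\nu_{r+1})\le\sum_{r=\tau+1}^uw_r\Big(\nu_r-\nu_{r+1}+\frac\tau{2r}\Big).$$
The second step uses $1-\alpha_{r+1}/\alpha_r\le1/(2r)$ for $r<u$, and $\nu_{u+1}=0$.

The differences $\nu_r-\nu_{r+1}$ are zero or one, and at most $\tau$ of them are nonzero. Also $\sum_{r>\tau}r^{-2}\le1/\tau$. By the Cauchy–Schwarz inequality, the right side is at most $\frac32\sqrt\tau\|w\|$.

Each phase thus contributes at most $\frac52\sqrt\tau\|w\|$. Summing over at most $\ell$ phases,
$$\Big|\sum_{r<t}w_r\theta_r\Big|\le\tfrac52\sqrt{\ell\tau}=\frac1{2\epsilon}.$$
Hence $g_t^\top x=-\epsilon^2\theta_t\sum_{r<t}w_r\theta_r\ge-\epsilon/2$. The same inequality holds for every convex combination of such iterates. The comparator has loss $-\epsilon$ in each round, so the regret is at least $\epsilon T/2=T^{3/4}/(10\sqrt\ell)$. ∎
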